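# Lower bounds beyond $n^{k/2}$ for multiobjective and parametric global minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Take an undirected graph with $n$ nodes and a fixed number $k$ of nonnegative edge cost functions, and form positive linear combinations of these functions. The cost of a global minimum cut is a piecewise linear function of the multipliers. Its largest possible number of pieces was known to lie between $\Omega(n^{k/2})$ and $O(n^{k+1})$. We show that $k/2$ is not the true exponent. There are sparse graphs with $\Omega(n^{0.67k-C})$ pieces, where $C$ is a large absolute constant, and hence with $\Omega(n^{2k/3})$ pieces for every sufficiently large $k$. A second construction gives $\Omega(n^{2.2})$ pieces for $k=4$, and an exponent above $k/2$ for all even $k\ge4$ and all odd $k\ge 11$. The costs are positive integers of $O(n\log n)$ bits. The same bounds hold for the number of cuts needed to approximate the minimum, for all multipliers, within any given constant factor. The proofs encode cuts by cyclic binary words that are determined by a few repeated factors.

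**Keywords** Multiobjective optimization · Parametric optimization · Global minimum cut · Combinatorics on words

**Mathematics Subject Classification** 90C29 · 90C31 · 05C40 · 68R15

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $k\ge 2$ edge cost functions $c^1,\dots,c^k:E\to\mathbb R_{\ge0}$, also called *criteria*. A *cut* is an unordered partition of $V$ into two nonempty sides, and we name it by either side $X$. We write $c^j(X)$ for the total $c^j$-cost of the edges between the sides, and assume that all these totals are positive. For $\mu\in\mathbb R^{k-1}_{>0}$ let

$$c_\mu(X)=\sum_{j=1}^{k-1}\mu_jc^j(X)+c^k(X),\qquad c^*(\mu)=\min_X c_\mu(X).$$

The function $c^*$ is concave and piecewise linear. Its linear pieces, or *facets*, correspond to the vertices of the dominant of the points $(c^1(X),\dots,c^k(X))$. In multiobjective terms, these vertices are the extreme supported non-dominated points. Let $\Phi_k(n)$ be the largest number of facets over all instances with at most $n$ nodes. Aissi, Mahjoub, McCormick and Queyranne [1] call this the *combinatorial facet complexity* of the problem. Throughout, $k$ is fixed and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it.

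For minimum $s$-$t$ cuts the corresponding quantity is exponential, even with one parameter (Carstensen [7]). Global cuts behave differently. Mulmuley [19] proved a weakly polynomial bound for $k=2$, and Armon and Zwick [3] solved the budgeted problem in polynomial time for every fixed $k$. Aissi et al. [1] proved the strongly polynomial bound $O(|E|^kn^2\log^{k-1}n)$, improved it to $O(n^3\log n)$ for $k=2$, and asked for nontrivial lower bounds.

Karger [14] then showed that $\Phi_k(n)=O(n^{k+1})$, and constructed graphs with $\Omega(n^{k/2})$ parametric minimum cuts. We know of no later improvement of this lower bound. Beideman, Chandrasekaran and Xu [4] showed that the largest number of Pareto optimal cuts lies between $\Omega(n^k)$ and $O(n^{3k-1})$. Their lower bound does not carry over to $\Phi_k$, since a Pareto optimal cut need not be a vertex of the dominant. For more recent algorithms see [2, 9, 10].

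There are reasons to expect $k/2$ to be the right exponent. Two criteria can select one edge of a path, and $\lfloor k/2\rfloor$ parallel paths make such selections independently. The same exponent $\lfloor k/2\rfloor$ governs the number of vertices of a $k$-dimensional polytope with $n$ facets [18].

In this paper we show that the truth is larger. Our main result, Theorem 4, is that

$$\Phi_k(n)=\Omega(n^{0.67k-C})$$

for an absolute constant $C$. So the facet complexity is not $n^{k/2+o(k)}$. The constant $C$ that we obtain is large, but the effect is not confined to large $k$. Theorem 10 gives the explicit exponent $\lfloor k/2\rfloor+\frac15\lfloor (k+1)/4\rfloor$, which is $2.2$ for $k=4$. Both results concern graphs with positive costs, so they also apply to the hypergraphs and signed costs allowed in [1]. We do not close the gap to the upper bound, and we have nothing new for $k=2$.

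In our graphs, each pair of criteria selects an interval of positions on a circle and identifies it with a shifted copy of itself. When these identifications leave exactly two classes, the two classes give a minimum cut. Counting cuts thus becomes counting cyclic binary words that are determined by $\lfloor k/2\rfloor$ repeats.

Several ingredients are borrowed. Threshold cuts are implicit in Karger's interleaving argument [14]. Words specified by substring equations are studied in [13], and our graphs are discrete relatives of Levitt's rotations restricted to arcs [16]. We use Rauzy graphs [21], frequencies as circulations on them [6], and Cassaigne's classification of bispecial factors [8]; see also [5]. Lemma 6 averages a determinant over rank-one changes, a device familiar from [17].

Section 2 reduces the problem to counting words. Section 3 proves the main theorem, with one numerical inequality left to the Appendix. Section 4 treats few criteria, and Section 5 draws the consequences for exact and approximate algorithms.

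## 2 Threshold cuts and repeats in cyclic words

A *$k$-graded graph* is a connected graph in which every edge $e$ has a *color* $\mathrm{col}(e)\in\{1,\dots,k\}$ and an integer *level* $\mathrm{lev}(e)$. Parallel edges are allowed. For $t\in\mathbb Z^k$, call $e$ *present* if $\mathrm{lev}(e)\le t_{\mathrm{col}(e)}$, and let $G[t]$ be the spanning subgraph of present edges. A *threshold cut* is a cut whose two sides are the connected components of some $G[t]$.

**Lemma 1** *Let $G$ be a $k$-graded graph and let $\alpha\ge1$. There are positive integer costs $c^1,\dots,c^k$ of $O(|E|\log(\alpha k|E|))$ bits such that, for every threshold cut $X$, some $\mu>0$ satisfies $c_\mu(X')>\alpha\, c_\mu(X)$ for all cuts $X'\ne X$. In particular, different threshold cuts give different facets of $c^*$.*

*Proof* Replace the levels by their ranks. Then they lie in $\{1,\dots,|E|\}$, and only vectors $t\in\{0,\dots,|E|\}^k$ matter. Let $K$ be the least integer above $\alpha k|E|$, and put

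$$c^j(e)=K^{2|E|-\mathrm{lev}(e)}\ \text{ if } j=\mathrm{col}(e),\qquad c^j(e)=1\ \text{ otherwise.}$$

Suppose that $X$ arises from $G[t]$. Weight criterion $j$ by $\lambda_j=K^{t_j-2|E|}$. A present edge then costs at least $1$, and any other edge costs at most $K^{-1}+(k-1)K^{-|E|}\le k/K$.

The cut $X$ crosses no present edge, so it costs at most $k|E|/K<1/\alpha$. Every other cut splits a component of $G[t]$, so it costs at least $1$. Take $\mu_j=\lambda_j/\lambda_k$. The cut $X$ remains the unique minimum in a neighborhood of $\mu$, and therefore has a facet of its own. □

Parallel edges can afterwards be merged by adding their costs.

*Remark 2* Karger's argument [14] shows that restricting to threshold cuts loses at most a factor $\binom n2$. Given an instance, make a copy of color $j$ of each edge $e$ with $c^j(e)>0$. Give this copy an independent exponential time of rate $c^j(e)$, and use the ranks of the times as levels. Fix $\mu$, put $\mu_k=1$, and contract the copies in order of time divided by the multiplier of their color, until two nodes remain. This is the contraction algorithm for $c_\mu$. It returns a threshold cut, and it returns any given minimum cut with probability at least $\binom n2^{-1}$ [15]. Hence some $k$-graded graph with at most $n$ nodes has at least $\Phi_k(n)/\binom n2$ threshold cuts.

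A *cyclic word* of length $m$ is a map $W:\mathbb Z_m\to\{0,1\}$. A *repeat* of $W$ is a triple $(p,p',\ell)$, with *starting positions* $p,p'\in\mathbb Z_m$ and *length* $\ell\ge1$, such that

$$W_{p+i}=W_{p'+i}\quad(0\le i<\ell),\qquad W_{p-1}=0,\quad W_{p'-1}=1,\qquad W_{p+\ell}\ne W_{p'+\ell}.$$

Thus repeats are maximal by definition, and the preceding letters fix the order of $p$ and $p'$. The mismatch at $i=-1$ recurs at $i=m-1$, so $\ell<m$.

Repeats $(p_j,p_j',\ell_j)$, $j=1,\dots,r$, *determine* $W$ if the graph on $\mathbb Z_m$ with edges

$$\{p_j+i,\ p_j'+i\}\qquad(1\le j\le r,\ 0\le i<\ell_j)$$

has exactly two components. These components are then the positions of the zeros and the positions of the ones. An *$r$-scheme* is a cyclic word together with a list of $r$ repeats that determine it. Positions are labeled, so a rotated scheme counts as a different scheme.

**Proposition 3** *Let $\mathcal S$ be a nonempty set of $r$-schemes of length at most $N$. There is a $2r$-graded graph with at most $(2r+1)N$ nodes, at most $4rN$ edges, and at least $|\mathcal S|/N^{r+1}$ threshold cuts. If $W_0\ne W_1$ in every scheme of $\mathcal S$, then these cuts all separate the same two nodes.*

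*Proof* At least $|\mathcal S|/N^{r+1}$ of the schemes share the same length $m$ and the same shifts $\beta_j=p_j'-p_j\in\mathbb Z_m$. We keep only these.

The graph has the nodes of $\mathbb Z_m$, and a node $v_{j,i}$ for each $1\le j\le r$ and $0\le i<2m$. The node $v_{j,i}$ has two edges:

- a *first* edge to $i \bmod m$, of color $2j-1$ and level $i$;
- a *second* edge to $(i+\beta_j)\bmod m$, of color $2j$ and level $-i$.

Given a scheme, represent each $p_j$ in $\{1,\dots,m\}$, and set $t_{2j-1}=p_j+\ell_j-1$ and $t_{2j}=-p_j$. The first edge of $v_{j,i}$ is present if and only if $i<p_j+\ell_j$. The second is present if and only if $i\ge p_j$. So every $v_{j,i}$ has a present edge, and it has two exactly when $p_j\le i<p_j+\ell_j$. Since the repeats determine $W$, the graph $G[t]$ has exactly two components. The second edge of $v_{1,p_1-1}$ joins them, so $G$ is connected and we have a threshold cut.

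This cut identifies the scheme. Indeed, $p_j-1$ is the largest $i$ for which the second edge of $v_{j,i}$ is crossed, and $p_j+\ell_j$ is the smallest $i$ for which its first edge is crossed. Both indices lie in $\{0,\dots,2m-1\}$. The zeros of $W$ are the nodes of $\mathbb Z_m$ on the same side as $p_1-1$.

Finally, if $W_0\ne W_1$ then the cut separates the nodes $0$ and $1$. □

To exceed the exponent $k/2=r$, we therefore need polynomially more than $N^{2r+1}$ schemes.

## 3 Minimum cuts with many edge costs

**Theorem 4** *There is an absolute constant $C$ such that, for every fixed $k\ge2$, there are $k$-graded graphs with at most $n$ nodes, $O(n)$ edges and $\Omega(n^{0.67k-C})$ threshold cuts. Consequently $\Phi_k(n)=\Omega(n^{0.67k-C})$, and $\Phi_k(n)=\Omega(n^{2k/3})$ for every sufficiently large $k$.*

The proof gives $C=10^4+3$.

The plan is to build a word by deciding how often each factor occurs in it, from short factors to long ones. There are about $N^r$ ways to start, after which we make a series of random binary choices. The resulting frequencies may describe several cyclic words instead of one, but Lemma 6 shows that we get a single word with probability $\Omega(1/N)$. A potential function then shows that the choices are spread out enough for these successful outcomes to give $N^{1.34r-O(1)}$ schemes per start.

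**Tables.** A *table of order $\ell$* assigns a nonnegative integer $f(u)$ to each binary word $u$ of length at most $\ell+1$, in such a way that

$$f(u)=f(0u)+f(1u)=f(u0)+f(u1)\qquad\text{whenever } |u|\le \ell. \tag{1}$$

Its *size* $m$ is its value on the empty word. For example, the numbers of occurrences of words in a cyclic word of length $m$ form a table of size $m$.

For $1\le i\le\ell$, the *Rauzy graph* $D_i$ is the following digraph. Its nodes are the words of length $i$ with $f>0$. Its arcs are the words of length $i+1$ with $f>0$, each directed from its prefix to its suffix. By (1), $f$ is a circulation on $D_i$. Conversely, a nonnegative integer circulation on the words of length $\ell+1$ extends by summation to a unique table of order $\ell$.

A word $u$ is *left special* if $f(0u)$ and $f(1u)$ are both positive. It is *right special* if $f(u0)$ and $f(u1)$ are both positive, and *bispecial* if it is both left and right special. For $|u|<\ell$, its *extension matrix* is the $2\times2$ matrix $A_u=(f(xuy))_{x,y\in\{0,1\}}$.

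**Seeds.** Fix $r\ge1$, and fix $h\ge1$ with $2^{h-1}\le r\le 2^h$. Consider the digraph whose nodes are all words of length $h$ and whose arcs are all words of length $h+1$. It has a directed Hamiltonian cycle $H$ [11].

For each word $u$ of length $h-1$, exactly two of the four arcs $xuy$ lie on $H$. Choose $r$ arcs outside $H$, including at least one arc $xuy$ for every such $u$. Complete the $i$-th chosen arc, along $H$, to a directed cycle $H_i$.

Let $N$ be a large prime. A *seed* is the table of order $h$ defined by a circulation

$$N\,\mathbf 1_H+\sum_{i=1}^r x_i\mathbf 1_{H_i},\qquad x_i\in\mathbb Z,\quad N/2<x_i<N.$$

The value on the $i$-th chosen arc is $x_i$, so there are $\Omega(N^r)$ different seeds. Each has the following properties.

- **(S1)** Its size is $m\le 2^h(r+1)N$. The digraph $D_h$ is strongly connected, its nodes satisfy $N\le f\le (r+1)N$, and its arcs satisfy $f\ge N/2$.
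- **(S2)** The values of $f$ have greatest common divisor $1$. Indeed, a common divisor divides every $x_i$, and hence also $N$.
- **(S3)** There are exactly $r$ left special words and $r$ right special words of length $h$.
- **(S4)** If $|u|<h$, then $A_u$ has at least three positive entries.

**Random refinement.** To extend a table from order $\ell$ to order $\ell+1$, we must choose for each $u$ of length $\ell$ a nonnegative integer matrix $A_u$ with row sums $f(xu)$ and column sums $f(uy)$. Any such choices satisfy (1). If $u$ is not bispecial, then $A_u$ is forced.

Suppose that $u$ is bispecial. After transposing and permuting rows and columns if necessary, the row sums are $a,b$ and the column sums are $c,d$, where $a\ge c\ge d\ge b>0$ and $a+b=c+d$. We take

$$A_u=\begin{pmatrix}c-b&d\\ b&0\end{pmatrix}\ \text{with probability }\frac c{c+d},\qquad A_u=\begin{pmatrix}c&d-b\\ 0&b\end{pmatrix}\ \text{with probability }\frac d{c+d}, \tag{2}$$

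independently for different $u$. The two matrices are different. For every $u$ with $f(u)>0$, bispecial or not, we have

$$\mathbb E\,f(xuy)=\frac{f(xu)f(uy)}{f(u)}. \tag{3}$$

A matrix in (2) has either three positive entries, or two positive entries in different rows and columns. In the latter case we call $u$ a *break*. Breaks are the weak bispecial factors of [8].

Start from a seed of size $m$ and refine it up to order $L=h+m$. An outcome $\omega$ of this process is a *run*, and $\pi(\omega)$ is its probability. The run is *good* if $D_L$ is a single directed cycle. Let $M(\omega)\ge1$ be the product, over all breaks $u$ of the run, of the two positive entries of $A_u$.

**Lemma 5** *Every run has exactly $r$ breaks, and its digraph $D_L$ is a disjoint union of directed cycles. A good run $\omega$ yields $M(\omega)$ different $r$-schemes of length $m$. Different good runs, from the same seed or from different seeds, yield different schemes.*

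*Proof* Let $s_\ell$ be the number of arcs of $D_\ell$ minus its number of nodes. All in-degrees and out-degrees are $1$ or $2$. So $s_\ell$ is the number of left special words of length $\ell$, and also the number of right special ones.

A word $uy$ is left special exactly when column $y$ of $A_u$ has two positive entries. There is one such column if $u$ is left special and is not a break, and there is none otherwise. Hence, for $h\le\ell<L$, the difference $s_\ell-s_{\ell+1}$ is the number of breaks of length $\ell$.

The digraph $D_{\ell+1}$ has $s_\ell$ more nodes than $D_\ell$, and it has at most $m$ nodes. Since $s_\ell$ is nonincreasing, this forces $s_L=0$. With (S3), the first assertion follows.

Now let the run be good. Then $f$ has a constant value on the arcs of $D_L$. This value divides every entry of the table, so it is $1$ by (S2), and the cycle has $m$ nodes. Read the first letters of these nodes around the cycle, from any starting point. We obtain a cyclic word $W$ of length $m$ in which every word $z$ of length at most $L+1$ occurs exactly $f(z)$ times. In particular, $W$ identifies both the seed and the run.

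List the breaks by length, and lexicographically within a length. For a break $u$, the positive entries of $A_u$ are $f(0uy)$ and $f(1uy')$ for some $y\ne y'$. Choose one occurrence of $0uy$ and one of $1uy'$ in $W$, and let $p,p'$ be the positions at which $u$ starts in them. Then $(p,p',|u|)$ is a repeat. Making these choices for all breaks gives $M(\omega)$ different lists of repeats $(p_j,p_j',\ell_j)$.

It remains to prove that each list determines $W$. For $1\le\ell\le L$, let $\Gamma_\ell$ be the graph on $\mathbb Z_m$ with edges $\{p_j+i,\,p_j'+i\}$ for $0\le i\le\ell_j-\ell$. We show by downward induction on $\ell$ that, for each word $u$ of length $\ell$, all positions at which $u$ starts are connected in $\Gamma_\ell$.

For $\ell=L$, each word starts at most once. Let $\ell<L$. The graph $\Gamma_\ell$ contains $\Gamma_{\ell+1}$, and also the translate of $\Gamma_{\ell+1}$ by $+1$. So two occurrences of $u$ are connected in $\Gamma_\ell$ if they are followed by the same letter, or if they are preceded by the same letter. This connects all occurrences of $u$, unless $A_u$ has exactly two positive entries, in different rows and columns. In that case $\ell\ge h$ by (S4), so $u$ is a break. Its repeat has $\ell_j=\ell$, and the edge $\{p_j,p_j'\}$ of $\Gamma_\ell$ joins the two remaining classes.

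For $\ell=1$, the claim says that the repeats determine $W$. □

The probabilities in (2) were chosen to make (3) hold. This allows us to compute the probability of a good run exactly.

**Lemma 6** *For every seed, the run is good with probability at least $\delta/N$, where $\delta>0$ depends only on $r$.*

*Proof* Let $P_\ell$ be the stochastic matrix on the nodes of $D_\ell$ that follows the arc $uy$ out of $u$ with probability $f(uy)/f(u)$. Put $\chi_\ell(z)=\det(I-zP_\ell)$. We first show that, given the table of order $\ell$,

$$\mathbb E\,\chi_{\ell+1}(z)=\chi_\ell(z). \tag{4}$$

The rows and columns of $P_{\ell+1}$ are indexed by the arcs of $D_\ell$. Its $(xu,uy)$ entry is $f(xuy)/f(xu)$, and its other entries are zero. By (3), its mean $\bar P$ has $(xu,uy)$ entry $f(uy)/f(u)$.

Thus $\bar P=ST$, where $S$ has a $1$ in position $(xu,u)$, the matrix $T$ has $f(uy)/f(u)$ in position $(u,uy)$, and all other entries are zero. Since $TS=P_\ell$, the identity $\det(I-zST)=\det(I-zTS)$ gives $\det(I-z\bar P)=\chi_\ell(z)$.

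For bispecial $u$, the matrix $A_u-\mathbb EA_u$ has zero row and column sums. So it equals $\xi_u\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for a random number $\xi_u$ of mean zero. Therefore

$$P_{\ell+1}=\bar P+\sum_u\xi_uB_u,$$

where the $\xi_u$ are independent and each $B_u$ is a fixed matrix of rank one. The determinant $\det(I-zP_{\ell+1})$ is affine in each $\xi_u$ separately. Its expectation is therefore its value at $\xi=0$, which proves (4).

If the cycles of $D_L$ have lengths $m_1,m_2,\dots$, then $\chi_L(z)=\prod_i(1-z^{m_i})$. So $-\chi_L'(1)$ equals $m$ for a good run, and $0$ for any other run. By (4),

$$\Pr[\text{the run is good}]=-\chi_h'(1)/m .$$

Since $\chi_h(1)=0$, the number $-\chi_h'(1)$ is the derivative of $\det(\lambda I-P_h)$ at $\lambda=1$. This derivative is the sum of the principal minors of $I-P_h$ of order $2^h-1$. By the matrix-tree theorem [23], that sum equals the total weight of the spanning in-arborescences of $D_h$, where the weight of an arborescence is the product of its transition probabilities.

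By (S1), such an arborescence exists and every arc has probability at least $1/(2r+2)$. Hence $-\chi_h'(1)\ge(2r+2)^{-2^h}$. The bound on $m$ in (S1) completes the proof. □

To count the good runs, we measure the progress of the refinement by a potential. For $x,y\ge0$ with $x+y>0$, put

$$\psi(x,y)=\ln(x+y)-\frac54\cdot\frac{xy}{(x+y)^2}.$$

From now on, $\theta=0.67$ and $\varepsilon=10^{-4}$. The next lemma says, in an exponential form, that the entropy of a choice in (2) is at least $\theta$ times the expected loss of potential. The second term of $\psi$ is essential: without it, the case $a=b=c=d$ would force $\theta\le1/2$.

**Lemma 7** *Let $a\ge c\ge d\ge b>0$ with $a+b=c+d$. Put $\pi_1=c/(c+d)$, $\pi_2=d/(c+d)$, and*

$$\begin{aligned}\Delta_1&=\psi(a,b)+\psi(c,d)-\psi(c-b,d)-\psi(c-b,b),\\ \Delta_2&=\psi(a,b)+\psi(c,d)-\psi(d-b,c)-\psi(d-b,b).\end{aligned}$$

*Then $\sum_{i=1}^2\pi_i\,(\pi_ie^{\theta\Delta_i})^{\varepsilon}\le1$.*

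The proof is in the Appendix.

**Lemma 8** *For every seed, the sum of $M(\omega)$ over its good runs is $\Omega(N^{2\theta r-1-1/\varepsilon})$. The implied constant depends only on $r$.*

*Proof* For $h\le\ell\le L$, let $\Psi_\ell$ be the sum of the following terms:

- $\psi(f(0u),f(1u))$ for each left special word $u$ of length $\ell$;
- $\psi(f(u0),f(u1))$ for each right special word $u$ of length $\ell$;
- the logarithm of the product of the two positive entries of $A_u$, for each break $u$ of length less than $\ell$.

By (S1) and (S3), $\Psi_h\ge 2r(\ln N-5/16)$. By Lemma 5, $\Psi_L=\ln M(\omega)$.

Consider the step from order $\ell$ to order $\ell+1$. The special words of length $\ell+1$ correspond to the columns and rows, with two positive entries, of the matrices $A_u$ with $|u|=\ell$. If $u$ is special on one side only, its term passes unchanged to one word of length $\ell+1$.

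If $u$ is bispecial, its two terms $\psi(a,b)+\psi(c,d)$ are replaced by $\psi(c-b,d)+\psi(c-b,b)$ or by $\psi(d-b,c)+\psi(d-b,b)$, according to the choice in (2). This remains true when $u$ becomes a break, because $\psi(0,y)=\ln y$. So $\Psi_\ell-\Psi_{\ell+1}$ is the sum, over the bispecial words of length $\ell$, of the corresponding quantities $\Delta_i$ of Lemma 7.

Let $\pi^{(\ell)}$ be the probability of all the choices made up to order $\ell$. The choices within a step are independent, so Lemma 7 shows that

$$\bigl(\pi^{(\ell)}e^{\theta(\Psi_h-\Psi_\ell)}\bigr)^\varepsilon$$

is a supermartingale. It starts at $1$. Taking its expectation at $\ell=L$ gives

$$\sum_\omega\pi(\omega)^{1+\varepsilon}M(\omega)^{-\theta\varepsilon}\le e^{-\theta\varepsilon\Psi_h}. \tag{5}$$

Lemma 6 and Hölder's inequality give

$$\frac\delta N\le\sum_{\omega\text{ good}}\pi(\omega)\le\Bigl(\sum_\omega\pi(\omega)^{1+\varepsilon}M(\omega)^{-\theta\varepsilon}\Bigr)^{\frac1{1+\varepsilon}}\Bigl(\sum_{\omega\text{ good}}M(\omega)^\theta\Bigr)^{\frac\varepsilon{1+\varepsilon}}.$$

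Combining this with (5) and $M(\omega)\ge1$, we obtain

$$\sum_{\omega\text{ good}}M(\omega)\ge\sum_{\omega\text{ good}}M(\omega)^\theta\ge e^{\theta\Psi_h}\,(\delta/N)^{1+1/\varepsilon}.$$

The lower bound on $\Psi_h$ completes the proof. □

*Proof of Theorem 4* Let $r=\lfloor k/2\rfloor$. There are $\Omega(N^r)$ seeds. By Lemmas 5 and 8, they yield $\Omega(N^{r+2\theta r-1-1/\varepsilon})$ different $r$-schemes of length $O(N)$. Proposition 3 gives a $2r$-graded graph with $O(N)$ nodes, $O(N)$ edges and

$$\Omega(N^{2\theta r-2-1/\varepsilon})$$

threshold cuts. This graph is also $k$-graded, and $2\theta r\ge\theta k-1$. By Bertrand's postulate we can choose a prime $N=\Theta(n)$ for which it has at most $n$ nodes. The bounds on $\Phi_k(n)$ follow from Lemma 1. □

## 4 Explicit bounds for few edge cost functions

The constant $C$ makes Theorem 4 useless for small $k$. For two repeats, however, we can count schemes directly. We wind a word several times around a longer circle, as in the classical construction of the extremal words of the Fine–Wilf theorem [12]. The gain comes from two sources: either repeat can be used to close up the longer circle, and the other repeat can then be placed in many ways.

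**Lemma 9** *For all sufficiently large $N$, there are $\Omega(N^{5.2})$ different $2$-schemes of length at most $N$ with $W_0\ne W_1$.*

*Proof* Call a *pattern* a rotation class of $2$-schemes in which $\ell_1>\ell_2\ge2$ and no three cyclically consecutive letters are equal. One pattern is given by the word $00100101$, with positions $0,\dots,7$, and the repeats $(1,6,6)$ and $(4,6,3)$. We call it the *root*.

*Children.* Given a pattern of length $m$, make the following choices.

1. Choose one of its repeats. Let $\ell$ be its length, and let $\ell'$ be the length of the other repeat.
2. Choose one of the two starting positions of the chosen repeat, and rotate the word so that this position is $0$. Let $\beta\in\{1,\dots,m-1\}$ be the other starting position.
3. Choose an integer $q\ge2$. Put $m'=qm+\beta$. Put $\rho=q$ if $\ell>\ell'$, and $\rho=q-1$ otherwise.
4. Choose integers $a,a'\in[1,\rho m+\beta]$ congruent modulo $m$ to the two starting positions of the other repeat.

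Regard $W$ as an $m$-periodic sequence indexed by $\mathbb Z$, and let $W'$ be the cyclic word $W_0\cdots W_{m'-1}$. For $0\le i<\ell$ we have $W_{m'+i}=W_{\beta+i}=W_i$. Therefore

$$W'_{i \bmod m'}=W_i\qquad(0\le i<m'+\ell). \tag{6}$$

It follows that $W'$ has a repeat of length $m'+\ell-m$ at the positions $0$ and $m$, taken in the appropriate order. It is maximal because the preceding letters are $W_{\beta-1}\ne W_{-1}$ and the following letters are $W_{\beta+\ell}\ne W_\ell$.

The choice of $\rho$ ensures that $a+\ell'$ and $a'+\ell'$ are less than $m'+\ell$. So, by (6), $W'$ also has a repeat of length $\ell'$ at the positions $a$ and $a'$.

These two repeats determine $W'$. For $x\in\mathbb Z_m$, let $C_x$ be the image in $\mathbb Z_{m'}$ of the integers in $[0,m'+\ell)$ that are congruent to $x$ modulo $m$. The sets $C_x$ cover $\mathbb Z_{m'}$, and the first repeat connects each of them. For $0\le i<\ell$, the sets $C_i$ and $C_{\beta+i}$ share the position $i$. For $0\le i<\ell'$, the second repeat joins $C_{a+i}$ to $C_{a'+i}$. Since the old repeats determine $W$, there are at most two components. There are exactly two because both letters occur.

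Since $\ell\ge2$, equation (6) shows that any three consecutive letters of $W'$ are consecutive letters of $W$. Also $m'+\ell-m>m>\ell'$. So we have obtained a pattern, which we call a *child*.

*Parents are unique.* The two starting positions of the longer repeat of the child divide $\mathbb Z_{m'}$ into arcs of lengths $m<m'-m$. This identifies $m$ and the position $0$. From these we recover $W$, $q$, $\beta$ and $\ell$, and also $a,a'\in[1,m']$. Thus the child identifies its parent and all four choices. Lengths increase from parent to child, so the descendants of the root form a tree.

*Counting children.* Let $s=4.2$. Fix choices 1 and 3. The two options in choice 2 give lengths $(q+x)m$ and $(q+1-x)m$, for some $0<x<1$.

Each residue modulo $m$ has $\rho+1$ representatives in the range of choice 4 for one of these options, and $\rho$ representatives for the other. So the numbers $\nu_1,\nu_2$ of pairs $(a,a')$ under the two options satisfy $\nu_1\nu_2=\rho^2(\rho+1)^2$. Two applications of the arithmetic–geometric mean inequality give

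$$\nu_1(q+x)^{-s}+\nu_2(q+1-x)^{-s}\ge2\rho(\rho+1)\bigl(q+\tfrac12\bigr)^{-s}.$$

Choice 1 gives $\rho=q$ once and $\rho=q-1$ once. Hence the children with $q\le Q$ satisfy

$$\sum(m')^{-s}\ \ge\ m^{-s}\sum_{q=2}^Q4q^2\bigl(q+\tfrac12\bigr)^{-s}. \tag{7}$$

The terms for $q=2,\dots,6$ exceed $0.341$, $0.186$, $0.115$, $0.077$ and $0.055$. The terms with $q\ge7$ add up to at least

$$4\Bigl(\frac{14}{15}\Bigr)^2\int_{7.5}^\infty y^{-2.2}\,dy>0.258.$$

So the infinite series exceeds $1.03$. Fix $Q$ such that the finite sum on the right of (7) is at least $1$, and allow only $q\le Q$.

Let $N\ge 8(Q+1)$. Follow each branch of the tree until the length first exceeds $N/(Q+1)$. The patterns reached have lengths in $(N/(Q+1),N]$. By (7), the $(-s)$-th powers of their lengths add up to at least $8^{-s}$. So there are $\Omega(N^{4.2})$ of them.

The $\Omega(N)$ rotations of such a pattern are different schemes. At least half of them have $W_0\ne W_1$, because no three consecutive letters are equal. □

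**Theorem 10** *For every fixed $k\ge2$, there are $k$-graded graphs with at most $n$ nodes, $O(n)$ edges and $\Omega(n^{\sigma_k})$ threshold cuts, where*

$$\sigma_k=\Bigl\lfloor\frac k2\Bigr\rfloor+\frac15\Bigl\lfloor\frac{k+1}4\Bigr\rfloor .$$

*Consequently $\Phi_k(n)=\Omega(n^{\sigma_k})$. In particular, $\Phi_3(n)=\Omega(n^{1.2})$ and $\Phi_4(n)=\Omega(n^{2.2})$.*

*Proof* We build three graphs, each with $O(N)$ nodes and edges and two terminals. We count only threshold cuts that separate the terminals.

With four colors, Lemma 9 and Proposition 3 give $\Omega(N^{2.2})$ such cuts.

The threshold vectors used for these cuts take at most $N$ values of $t_4$. Keep the most frequent value. Recolor every edge of color $4$ with color $1$. Give it a level below all the thresholds used if it is present at that value of $t_4$, and a level above them otherwise. This gives $\Omega(N^{1.2})$ such cuts with three colors.

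With two colors, take a path of $N$ links between the terminals. Link $i$ consists of an edge of color $1$ and level $i$, in parallel with an edge of color $2$ and level $-i$. The vector $t=(i-1,-i-1)$ removes link $i$ and no other link. This gives $N$ such cuts.

Now take several of these graphs, with disjoint sets of colors. Identify all their first terminals, and identify all their second terminals. Any choice of one of the counted cuts in each graph gives a threshold cut of the union, so the counts multiply. Use $\lfloor k/4\rfloor$ copies of the four-color graph. Add the two-color graph if $k\equiv2\pmod 4$, or the three-color graph if $k\equiv3\pmod4$. The resulting exponent is $\sigma_k$. □

Using only paths in this proof gives $\Omega(n^{\lfloor k/2\rfloor})$ cuts, which is Karger's bound for even $k$. The exponent $\sigma_k$ exceeds $\lfloor k/2\rfloor$ for every $k\ge3$. It exceeds $k/2$ for every even $k\ge4$ and every odd $k\ge11$.

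## 5 Consequences for algorithms

Let $\gamma_k=\max\{0.67k-C,\ \sigma_k\}$. By Theorems 4 and 10, an algorithm that lists the facets of $c^*$, or the vertices of the dominant, needs $\Omega(n^{\gamma_k})$ steps in the worst case. In particular, the enumeration algorithms of [1, 14] cannot be improved to run in time $n^{k/2+o(k)}$.

Approximation does not avoid this bound. Following [20], a family of cuts is an *$\alpha$-approximate Pareto set* if, for every cut $X$, it contains a cut $X'$ with $c^j(X')\le\alpha\,c^j(X)$ for all $j$.

**Corollary 11** *Fix $k\ge2$, and let $\alpha\ge1$ be any function of $n$. There are graphs with at most $n$ nodes, $O(n)$ edges, and $k$ positive integer cost functions of $O(n\log(\alpha n))$ bits, in which each of the following has $\Omega(n^{\gamma_k})$ members:*

*(i) every family of cuts that contains, for each $\mu>0$, a cut of $c_\mu$-cost at most $\alpha\,c^*(\mu)$;*

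*(ii) every $\alpha$-approximate Pareto set.*

*Proof* Apply Lemma 1 to the graphs of Theorem 4 or Theorem 10. A family as in (i) must then contain every threshold cut. An $\alpha$-approximate Pareto set is a family as in (i). □

The costs still have polynomially many bits when $\alpha=2^n$.

## 6 Conclusion

The facet complexity of global minimum cut with $k$ nonnegative criteria grows polynomially faster than $n^{k/2}$, already for $k=4$. For large $k$, its exponent lies between $0.67k-O(1)$ and $k+1$.

The main question left open is the correct coefficient of $k$. By Remark 2, this is a question about threshold cuts alone, with no reference to edge costs. We have no reason to believe that $0.67$ is optimal even for the graphs of Proposition 3. Lemma 7 holds for the worst possible frequencies at every step, and an analysis that averages over the seeds might give more. The exact exponents for three and four criteria also remain to be found.

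## Appendix

*Proof of Lemma 7* Multiplying $a,b,c,d$ by a common factor changes neither $\pi_i$ nor $\Delta_i$. So we may assume that $a+b=c+d=1$. Then $b\le d\le\frac12\le c\le a$, and $(\pi_1,\pi_2)=(c,d)$. Put $v=cd$. From the definition of $\psi$, we have $\Delta_i=-\ln\pi_i+R_i$, where

$$\begin{aligned}R_1&=-\ln a+\frac54\Bigl[\frac{(c-b)d}{a^2}+\frac{(c-b)b}{c^2}-ab-cd\Bigr],\\ R_2&=-\ln a+\frac54\Bigl[\frac{(d-b)c}{a^2}+\frac{(d-b)b}{d^2}-ab-cd\Bigr].\end{aligned}$$

*Step 1: $cR_1+dR_2\le1.36\,v$.* Using $1-2b=a^2-b^2$ and $1/c+1/d=1/v$, we get

$$cR_1+dR_2=-\ln(1-b)+\frac54\Bigl[b+b^2-\frac{b^2}v-\frac{vb^2}{a^2}\Bigr].$$

Put $x=b/a$. By the arithmetic–geometric mean inequality,

$$\frac{5b^2}{4v}+v\Bigl(1.36+\frac54x^2\Bigr)\ \ge\ b\sqrt{6.8+6.25x^2}\ \ge\ b\,(2.389+x).$$

The last inequality holds because $5.25x^2-4.778x+1.092679$ has negative discriminant. It therefore suffices to prove that, for $0<b\le\frac12$,

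$$F(b):=-\frac{\ln(1-b)}b+\frac54(1+b)-\frac b{1-b}\ \le\ 2.389 .$$

The expansion $F(b)=\frac94+\frac34b-\sum_{i\ge2}\frac i{i+1}b^i$ shows that $F$ is concave. We have $F(0.3)<2.3854$ and $0<F'(0.3)<0.0081$. The tangent at $0.3$ then gives $F(b)<2.3854+0.2\cdot0.0081<2.389$.

*Step 2: the entropy.* Put $\phi_1=-\ln c$ and $\phi_2=\min\{-\ln d,\,3\}$. We claim that

$$c\phi_1+d\phi_2\ge(4\ln2)\,v.$$

If $\phi_2=3$, this follows from $3d\ge3v$. Otherwise it is a known bound on the binary entropy [22]. Indeed, with $y=c-d$ we have $1-y^2=4v$ and

$$-c\ln c-d\ln d=\ln2-\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\ \ge\ (1-y^2)\ln2 .$$

*Step 3: the exponential moment.* Put $Z_i=\theta R_i-(1-\theta)\phi_i$. Since $\ln\pi_i\le-\phi_i$, we have $\pi_ie^{\theta\Delta_i}\le e^{Z_i}$. By Steps 1 and 2,

$$cZ_1+dZ_2\le(0.67\cdot1.36-0.33\cdot4\ln2)\,v\le-0.0037\,v .$$

In each $R_i$, the four products and quotients inside the bracket lie in $[0,\frac14]$. Also $0\le-\ln a\le\ln2$. So $|R_i|<1.4$, and hence $|Z_i|\le2$.

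For $i=1$ we need a sharper bound. Each of the quantities

$$-\ln a,\qquad\frac{(c-b)d}{a^2},\qquad\frac{(c-b)b}{c^2},\qquad ab+cd,\qquad\phi_1$$

lies in $[0,2d]$. So $|R_1|\le7d$ and $|Z_1|\le6d$. Therefore

$$cZ_1^2+dZ_2^2\le36cd^2+4d\le26\,v .$$

Finally, $e^z\le1+z+z^2$ for $|z|\le1$. With $\varepsilon=10^{-4}$, this gives

$$\sum_{i=1}^2\pi_i\,(\pi_ie^{\theta\Delta_i})^\varepsilon\le ce^{\varepsilon Z_1}+de^{\varepsilon Z_2}\le1-0.0037\,\varepsilon v+26\,\varepsilon^2v\le1. \qquad\square$$
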